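# Adaptive Sensing of Short-Lived Spectrum Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast spectrum sensing is needed because spectrum holes are short-lived, yet the cost of finding several rare holes has been determined only for a spectrum that stays frozen during the search. We determine this cost when it does not. Each channel is vacant with probability $\epsilon$, its state has correlation $\lambda$ between successive slots, and one energy measurement is taken per slot. The user must name $T$ channels that are all vacant when transmission starts. As $\epsilon\to0$, we find the exact ceiling on the probability of success. Below the ceiling, the optimal sampling budget is of order $(1-\lambda+\epsilon)^{T-1}\epsilon^{-(\kappa_1+\dots+\kappa_T)}$. Here $\kappa_j\ge1$ solves $[\lambda^j(1+\gamma)]^{\kappa}=1+\kappa\gamma$, and $\gamma$ is the power of the active users. This estimate is uniform in $\lambda$ up to the frozen case $\lambda=1$. For fixed $\lambda<1$, adaptive sensing improves on the best predetermined schedule by a bounded factor when $T=1$, and by a factor of exact order $(\log\frac1\epsilon)^{T(T+1)/4}$ when $T\ge2$.

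## I. Introduction

### A. Background

In a congested band, a secondary user has to locate a few holes among many occupied channels. Tajer, Castro and Wang [1] argue that the search must be agile because the holes soon close. They design an adaptive procedure that finds $T$ holes from energy measurements, and they analyze it with the occupancy held fixed.

We ask what becomes of their problem when holes do close during sensing. Evidence about a channel then loses value with time. A user who holds several candidates must keep revisiting them with the same receiver that searches for the next one. Moreover, one energy measurement can raise the odds of vacancy by at most a factor $1+\gamma$. It is therefore unclear whether $T$ holes can be held at once, how long it takes to collect them, and how much adaptivity helps.

### B. Related Works

For a frozen spectrum, Lai, Poor, Xin and Georgiadis [2] identify the optimal sequential search for one hole. Malloy, Tang and Nowak [3] show that its cost is of order $1/\epsilon$, and that tests with a fixed sample size per channel lose a factor $\log(1/\epsilon)$. Several holes under a hard budget are treated in [1] and by Tajer and Poor [4].

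The model closest to ours is that of Zhao and Ye [5]. They seek one idle period among several on-off processes and establish the threshold structure of the Bayesian rule. Work on myopic sensing, such as [6], uses Markov channels to maximize accumulated throughput.

Castro and Tánczos [7] study a sparse Gaussian signal whose support moves. They bound the amplitude needed to detect its presence with about $1/\epsilon$ measurements, and leave much larger budgets open. Our task is to locate several targets simultaneously at a fixed signal level, which generally requires such larger budgets.

Several of our tools are classical. The posterior of one channel obeys a Shiryaev-type recursion [8]. The equation for $\kappa_1$ is the one that governs the tails of random linear recursions in Kesten [9] and Goldie [10]. We use exponential changes of measure as in [11], and restarts on fresh channels as in [2], [3]. To our knowledge, the ceiling, the budget and the agility gain obtained below are new.

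### C. Contribution

1. We find the largest reliability attainable with an unlimited budget (Theorem 1). It is zero unless $(1+\gamma)\lambda^T>1$.
2. We determine the optimal non-adaptive and adaptive budgets up to constant factors (Theorems 2 and 3). The $j$th hole contributes its own exponent $\kappa_j$, because it must be acquired while the evidence on $j$ channels decays.
3. We deduce the exact order of the agility gain (Corollary 2).

The lower bounds cover all procedures in the respective classes. We assume known parameters and give every active user the power $\gamma$, which is the case used to evaluate the detectors in [1]. We do not identify the leading constants of the budgets.

Section II states the problem and the ceiling. Sections III and IV treat non-adaptive and adaptive sensing. Section V gives numerical values, and Section VI concludes.

## II. System Descriptions and Problem Statement

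### A. System Setup

Let $Z_i(t)=0$ if channel $i$ is vacant in slot $t$, and $Z_i(t)=1$ otherwise. The channels are independent stationary Markov chains. Between slots, a channel keeps its state with probability $\lambda$. Otherwise its state is redrawn, and is vacant with probability $\epsilon$. The band is wide enough that a *fresh* channel, meaning one not yet measured, is always available.

In slot $t$ the user measures the energy $Y_t$ of one channel $I_t$. As in [1], given the states, the energies are independent and exponential with mean $1+\gamma Z_{I_t}(t)$. Write $f_0$ and $f_1$ for the densities on a vacant and an occupied channel, and set

$$\Lambda_t=\frac{f_0(Y_t)}{f_1(Y_t)}=(1+\gamma)e^{-\gamma Y_t/(1+\gamma)}\le1+\gamma .$$

We abbreviate

$$q=1-\lambda,\qquad \beta=-\log\lambda,\qquad b=\log(1+\gamma),\qquad L=\log(1/\epsilon).$$

Let $m(\kappa)=\int f_0^\kappa f_1^{1-\kappa}=(1+\gamma)^\kappa/(1+\kappa\gamma)$ and $g(\kappa)=\kappa^{-1}\log m(\kappa)$. On $[1,\infty)$, the function $g$ has positive derivative and rises from $0$ to $b$. Thus, when $(1+\gamma)\lambda^T>1$, there are unique numbers $1=\kappa_0\le\kappa_1\le\dots\le\kappa_T$ with

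$$g(\kappa_j)=j\beta,\qquad\text{equivalently}\qquad \lambda^{j\kappa_j}m(\kappa_j)=1. \tag{1}$$

Put $\bar\kappa=\kappa_1+\dots+\kappa_T$.

### B. Spectral Monitoring Goal

A procedure with budget $B$ stops at a stopping time $\tau\le B$ and names a set $\mathcal U$ of $T$ channels. Its *reliability* is the probability that all of them are vacant in slot $\tau+1$.

An adaptive procedure chooses $I_t$ using past measurements. A non-adaptive procedure fixes $I_1,\dots,I_B$ in advance, but may still choose $\tau$ and $\mathcal U$ from the data. Let $B_{\rm A}$ and $B_{\rm NA}$ be the least budgets that give reliability at least $p\in(0,1)$ in the two classes. In the lower bounds we condition on any external randomization.

Throughout, $\epsilon$ is sufficiently small. The positive constants $c,C$ may change from line to line. They depend only on $\gamma$, $T$, $p$ and a lower bound $\lambda_0$ for $\lambda$. When $\lambda$ is fixed we take $\lambda_0=\lambda$. We write $\asymp$ for equality up to such constants.

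### C. The Reliability Ceiling

Let $\mathcal F_t$ be the history of the first $t$ slots, and let $\pi_i(t)=\mathbb P(Z_i(t+1)=0\mid\mathcal F_t)$. Then $\pi_i(0)=\epsilon$ and

$$\pi_i(t)=\lambda\pi_i(t-1)w_i(t)+q\epsilon, \tag{2}$$

where

$$w_i(t)=\frac{\Lambda_t}{1-\pi_i(t-1)+\pi_i(t-1)\Lambda_t}\ \text{ if } I_t=i,\qquad w_i(t)=1\ \text{ otherwise}.$$

In particular, $q\epsilon\le\pi_i(t)\le(1+\gamma)\max\{\pi_i(t-1),\epsilon\}$. The channels are conditionally independent given $\mathcal F_t$. With $P_A(t)=\prod_{i\in A}\pi_i(t)$, the reliability is therefore $\mathbb E P_{\mathcal U}(\tau)$.

**Theorem 1 (Reliability Ceiling).** *Fix $\lambda\in(0,1)$. In either class of procedures, the supremum of the reliability over all budgets converges, as $\epsilon\to0$, to*

$$p^*(\lambda)=\lambda^{T(T+1)/2}\left[1-\frac{\lambda^{-T}-1}{\gamma}\right]_+^{T}.$$

*Proof:* The upper bound is proved in Appendix A. Theorem 2 shows that every $p<p^*(\lambda)$ is attained non-adaptively. ∎

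Solving $p<p^*(\lambda)$ for $\gamma$ gives the following.

**Corollary 1 (Power Threshold).** *Fix $\lambda<1$ and $p<\lambda^{T(T+1)/2}$. For small $\epsilon$, reliability $p$ is attainable if*

$$\gamma>\frac{\lambda^{-T}-1}{1-p^{1/T}\lambda^{-(T+1)/2}},$$

*and no budget attains it if the inequality is strictly reversed.*

From now on, fix $p<p'<p^*(\lambda_0)$. Our procedures stop as soon as some set $A$ of $T$ channels has $P_A(t)\ge p'$, and they name that set. Their analysis uses three lemmas, proved in Appendix A. Let $\mathbb Q$ be the law under which all energies are independent with density $f_1$.

**Lemma 1.** *Suppose channel $i$ is measured $n$ times in $(s,t]$, and put*

$$D_i(s,t)=\prod_{s<v\le t,\ I_v=i}\big(1-\pi_i(v-1)+\pi_i(v-1)\Lambda_v\big).$$

*Then $D_i(s,t)\ge q(1-\epsilon)^n$. If $i$ is fresh at time $s$, then $D_i(s,t)\ge(1-\epsilon)^n$. Given $\mathcal F_s$, the measurements in $(s,t]$ have density $\prod_iD_i(s,t)$ with respect to $\mathbb Q$.*

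The *score* of a channel adopted at time $s$ is

$$G_i(t)=G_i(s)+\sum_{s<v\le t,\ I_v=i}\log\Lambda_v-\beta(t-s),\qquad G_i(s)=-L. \tag{3}$$

**Lemma 2.** *For every sequence of measurements,*

$$\frac1{\pi_i(t)}\le e^{-G_i(t)}\left(\frac{\epsilon}{\pi_i(s)}+\frac1\lambda\sum_{s<v\le t,\ I_v=i}e^{G_i(v)}\right).$$

A *round* on a set of channels measures each of them once, in a fixed order.

**Lemma 3.** *For each $c>0$ there are $r_0\in\mathbb N$ and $y_0>0$ with the following property for all $\lambda\ge\lambda_0$. If $T$ channels have posteriors at least $c$, and the next $r_0$ rounds on them produce only energies below $y_0$, then the product of their posteriors reaches $p'$.*

**Remark 1.** Suppose a block of at most $\ell\le C/\epsilon$ slots uses fresh channels and triggers the stopping rule with $\mathbb Q$-probability at least $\chi$. By Lemma 1, its true probability of doing so is at least $c\chi$, whatever happened earlier. Repeating the block $\lceil C/\chi\rceil$ times makes the probability of triggering at least $p/p'$. Hence a budget $C\ell/\chi$ gives reliability $p$.

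To describe the blocks, set

$$\mu_j=b-\frac{\gamma}{1+\kappa_j\gamma},\qquad \nu=\tfrac12\min\{\kappa g'(\kappa):1\le\kappa\le\kappa_T(\lambda_0)\}.$$

Direct calculation gives $\mu_j-j\beta=\kappa_jg'(\kappa_j)\ge2\nu>0$.

## III. Non-Adaptive Spectrum Detection

### A. Non-Adaptive Sensing Procedure

Fix $\lambda<1$. For $T=1$, a block measures one fresh channel for $\lceil2/\epsilon\rceil$ slots.

For $T\ge2$, a block takes $T$ fresh channels and has $T$ stages.

- Stage 1 measures channel 1 for $\lceil L/\nu\rceil$ slots.
- Stage $j\ge2$ measures channel $j$ for $a_j=\lceil L/\mu_j\rceil$ slots. It then performs $r_j=\lceil\beta a_j/(\mu_j-j\beta)\rceil$ rounds on channels $1,\dots,j$.
- The last stage has $\lceil\sqrt L\rceil+r_0$ additional rounds.

### B. Asymptotic Performance

At the end of stage $j$, all $j$ scores should be near zero. A fixed schedule cannot correct their fluctuations, which have size $\sqrt L$. The next two lemmas give the resulting loss and show that no other schedule avoids it.

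**Lemma 4.** *The block triggers the stopping rule with $\mathbb Q$-probability at least $c\epsilon^{\kappa_1-1}$ if $T=1$, and at least $c\epsilon^{\bar\kappa}L^{1-T(T+1)/4}$ if $T\ge2$.*

*Proof:* See Appendix C. ∎

**Lemma 5.** *For $T\ge2$, every non-adaptive procedure with budget $B$ has reliability at most $p/2+CB\epsilon^{\bar\kappa}L^{-T(T+1)/4}$.*

*Proof:* See Appendix E. ∎

**Theorem 2 (Non-Adaptive Tradeoff).** *Fix $\lambda<1$ and $0<p<p^*(\lambda)$. As $\epsilon\to0$,*

$$B_{\rm NA}\asymp\begin{cases}\epsilon^{-\kappa_1},&T=1,\\[2pt] \epsilon^{-(\kappa_1+\dots+\kappa_T)}\left(\log\frac1\epsilon\right)^{T(T+1)/4},&T\ge2.\end{cases}$$

*Proof:* Blocks have length $O(1/\epsilon)$ for $T=1$ and $O(L)$ otherwise, so Lemma 4 and Remark 1 give the upper bounds. The lower bound is Lemma 5 for $T\ge2$, and Lemma 7 below for $T=1$. ∎

## IV. Adaptive Spectrum Detection

### A. Adaptive Sensing Procedure

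The adaptive block also adds one channel at a time. It always measures the candidate with the *lowest* score, which keeps the candidates balanced. It abandons unpromising attempts early. Set $\ell_1=1/\epsilon$ and $\ell_j=1/(q+\epsilon)$ for $j\ge2$.

**Table 1. One adaptive block**

| | *Exploration phase: run stages $j=1,\dots,T$* |
|---|---|
| 1 | Start an attempt by adding a fresh channel, with score $-L$, to the $j-1$ retained channels. |
| 2 | In each slot, measure the lowest-scoring of these $j$ channels. Let $W_k$ be the change in their total score after $k$ slots of the attempt. |
| 3 | The attempt fails as soon as $W_k<\nu k$. Otherwise it succeeds when the total score becomes nonnegative. |
| 4 | On success, retain all $j$ channels and end the stage. |
| 5 | On failure, drop the new channel. Return to line 1 if the attempt measured no retained channel and the stage has lasted at most $\ell_j$ slots. Otherwise end the block. |
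| | *Detection phase* |
| 6 | Perform $r_0$ rounds on the $T$ retained channels. |

### B. Asymptotic Performance

The constants in this subsection are uniform over $\lambda\in[\lambda_0,1]$.

**Lemma 6.** *The block lasts at most $C/\epsilon$ slots. It triggers the stopping rule with $\mathbb Q$-probability at least $c\epsilon^{\bar\kappa-1}(q+\epsilon)^{-(T-1)}$.*

*Proof:* See Appendix B. ∎

**Lemma 7.** *Every procedure with budget $B$ has reliability at most $(B+1)\epsilon$. If $q>0$, its reliability is also at most $p/2+CB\epsilon^{\bar\kappa}q^{-(T-1)}$.*

*Proof:* See Appendix D. ∎

**Theorem 3 (Adaptive Tradeoff).** *Let $0<p<p^*(\lambda_0)$. As $\epsilon\to0$, uniformly over $\lambda\in[\lambda_0,1]$,*

$$B_{\rm A}\asymp(1-\lambda+\epsilon)^{T-1}\,\epsilon^{-(\kappa_1+\dots+\kappa_T)}.$$

*Proof:* Lemma 6 and Remark 1 give the upper bound. For $q>\epsilon$, the second bound of Lemma 7 matches it. For $q\le\epsilon$, equation (1) gives $\kappa_j=1+O(\epsilon)$. The claimed order is then $1/\epsilon$, and the first bound of Lemma 7 applies. ∎

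Since $\kappa_j-1\asymp q$, Theorem 3 shows when the frozen-spectrum order $1/\epsilon$ remains correct. For one hole, this happens exactly when the lifetime $1/q$ is at least of order $\log(1/\epsilon)$. For two or more holes, the lifetime must be at least of order $1/\epsilon$.

Dividing the budgets in Theorems 2 and 3 gives the agility gain.

**Corollary 2 (Agility).** *Fix $\lambda<1$ and $0<p<p^*(\lambda)$. Then $B_{\rm NA}/B_{\rm A}\asymp1$ for $T=1$, and*

$$\frac{B_{\rm NA}}{B_{\rm A}}\asymp\left(\log\frac1\epsilon\right)^{T(T+1)/4}\qquad\text{for }T\ge2.$$

## V. Numerical Examples

Table 2 evaluates the formulas for $\gamma=1$ and $\lambda=0.9$. For these parameters the ceiling is zero when $T\ge7$. In a frozen spectrum, every row would have ceiling 1 and budget of order $1/\epsilon$.

**Table 2. Limits for $\gamma=1$ and $\lambda=0.9$ (rounded)**

| $T$ | Ceiling | $\kappa_T$ | Order of $B_{\rm A}$ | Order of agility gain |
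|---|---|---|---|---|
| 1 | 0.80 | 1.67 | $\epsilon^{-1.67}$ | $1$ |
| 2 | 0.43 | 2.73 | $\epsilon^{-4.40}$ | $L^{3/2}$ |
| 3 | 0.13 | 4.54 | $\epsilon^{-8.94}$ | $L^{3}$ |

Long-lived holes are also affected when the active users are weak. If $\gamma\to0$ with $\beta=x\gamma^2$, then (1) gives $\kappa_j\to1+2jx$, so $\bar\kappa\to T+T(T+1)x$.

## VI. Conclusions

When holes close during sensing, their lifetime and the power of the active users limit how many can be secured at once. Below that limit, each additional hole multiplies the sensing time by a higher power of $1/\epsilon$ than the previous one. Adaptivity leaves these powers unchanged and, for several holes, saves an explicit power of $\log(1/\epsilon)$. The leading constants, and the non-adaptive budget when $\lambda\to1$ jointly with $\epsilon\to0$, remain to be determined.

## Appendix A: Proofs of Lemmas 1–3 and the Upper Bound in Theorem 1

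*Lemma 1.* The predictive density of a measurement on a channel with posterior $\pi$ is $(1-\pi+\pi\Lambda)f_1$. This gives the last assertion.

Also, $D_i(s,t)$ is the average, over the occupancy paths of channel $i$ given $\mathcal F_s$, of the product of $\Lambda_v$ over its vacant measured slots. It is thus at least the probability that the channel is occupied in all $n$ of these slots. For the first slot, this probability is at least $q(1-\epsilon)$, and it equals $1-\epsilon$ for a fresh channel. Each further slot contributes a factor of at least $1-\epsilon$. ∎

*Lemma 2.* By (2), a measured channel satisfies

$$\frac1{\pi_i(v)}\le\frac1{\lambda\Lambda_v\pi_i(v-1)}+\frac1\lambda .$$

An unmeasured channel satisfies $1/\pi_i(v)\le1/(\lambda\pi_i(v-1))$. Multiply by $e^{G_i(v)}$ and telescope. ∎

For the remaining two proofs put $a=1/(1+\gamma)$. If we delete $q\epsilon$ from (2) and set $\Lambda=1+\gamma$, then $z=1/\pi$ evolves by

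$$z\mapsto\lambda^{-1}(az+1-a)\ \text{ if measured},\qquad z\mapsto\lambda^{-1}z\ \text{ otherwise}. \tag{4}$$

The update (2) is nondecreasing in the previous posterior and in $\Lambda$.

*Lemma 3.* Deleting $q\epsilon$ and then replacing $\lambda$ by $\lambda_0$ can only lower the posteriors. If all energies are zero, a round then acts on each $z$ as an affine map of slope $a\lambda_0^{-T}<1$. The $T$ values converge to

$$\frac{(1-a)\lambda_0^{-i}}{1-a\lambda_0^{-T}},\qquad i=1,\dots,T,$$

whose product is $1/p^*(\lambda_0)$. Choose $r_0$ large, and then choose $y_0$ small by continuity. ∎

*Upper bound in Theorem 1.* Fix $M\in\mathbb N$ and put $h=TM$. For $t<h$, all posteriors are at most $(1+\gamma)^h\epsilon$. For $t\ge h$, bound $P_A(t)$ by setting all posteriors at time $t-h$ to 1 and all later $\Lambda_v$ to $1+\gamma$. There are finitely many patterns of measurements on $A$ in these $h$ slots. As $\epsilon\to0$, it therefore suffices to treat (4).

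Let $t_{i0}<t_{i1}<\cdots$ be the ages of the measurements of $i\in A$, the latest slot having age 1. Once these are exhausted, put $t_{il}=h$. Solving (4) gives

$$z_i=(1-a)\sum_{l\ge0}a^l\lambda^{-t_{il}}.$$

Ages below $h$ are distinct across all channels. Hence, for $k\le M$,

$$\sum_{l<k}\sum_{i\in A}t_{il}\ge1+2+\dots+Tk=\sum_{l<k}\Big(T^2l+\frac{T(T+1)}2\Big). \tag{5}$$

Let $\zeta=\min\{1,a\lambda^{-T}\}$, $S_M=\sum_{l<M}\zeta^l$ and $\omega_l=\zeta^l/S_M$. Jensen's inequality gives

$$\log z_i\ge\sum_{l<M}\omega_l\log\frac{(1-a)a^l\lambda^{-t_{il}}}{\omega_l}.$$

The weights $\omega_l$ are nonincreasing. Summing over $i$ and applying summation by parts with (5), we get

$$\sum_{i\in A}\log z_i\ge\frac{\beta T(T+1)}2+T\log\big((1-a)S_M\big).$$

Thus $\prod_iz_i^{-1}\le\lambda^{T(T+1)/2}((1-a)S_M)^{-T}$, which tends to $p^*(\lambda)$ as $M\to\infty$. The bound holds for every history and every $t$, so it bounds the reliability at every budget. ∎

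## Appendix B: Proof of Lemma 6

Let $\mathbb Q_\kappa$ make the energies independent with density $f_0^\kappa f_1^{1-\kappa}/m(\kappa)$. Under this law, $b-\log\Lambda$ is exponential with mean $\gamma/(1+\kappa\gamma)$.

For a given $j$, let $W_k$ be the sum of $k$ successive terms $\log\Lambda-j\beta$. This is the walk in Table 1, whichever candidates are measured. By (1), the density of $\mathbb Q_{\kappa_j}$ with respect to $\mathbb Q$ on $k$ measurements is $e^{\kappa_jW_k}$. Under $\mathbb Q_{\kappa_j}$, the increments have mean $\mu_j-j\beta\ge2\nu$. The following facts hold uniformly in $\lambda$.

* **(F1)** $\mathbb Q_{\kappa_j}(W_k\ge\nu k\text{ for all }k)\ge c$. Indeed, the first $k_0$ increments all exceed their mean with probability $(1-e^{-1})^{k_0}$. For a large constant $k_0$, Chernoff bounds then exclude a later crossing with probability at least $1/2$.
* **(F2)** Under $\mathbb Q_{\kappa_j}$, the expected number of visits of $W$ to any unit interval is at most $C$. This follows from (F1) and the strong Markov property.
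* **(F3)** $\mathbb Q(W_k\ge\nu k)\le e^{-\nu k}$ and $\mathbb Q(\sup_k\sum_{v\le k}\log\Lambda_v\ge x)\le e^{-x}$. These are Markov's inequality and the maximal inequality for likelihood ratios.

**Bounds on the scores.** Let $S_k$ be the total score after $k$ slots of an attempt in stage $j$. The channel measured next has score at most $S_k/j<0$ beforehand, and at most $S_k/j+b$ afterwards. So all scores stay below $b$, and at a success they are all at least $-Tb$.

For $j\ge2$ we have $\beta\ell_j\le C$. Hence retained scores are at least $-C$ at the start of every attempt, and $S_0=-L+O(1)$. It follows that an attempt lasts at most $CL$ slots, and a block at most $C/\epsilon$ slots.

**One attempt.** Call an attempt *good* if it succeeds and $\sum_ke^{S_k/j}\le C_1$, where the sum is over the times before it ends. Conditionally on the past, the following hold under $\mathbb Q$.

1. *The attempt is good with probability at least $c\epsilon^{\kappa_j}$.* By (F2), the sum $\sum_ke^{S_k/j}\mathbf 1\{S_k<0\}$ has bounded mean under $\mathbb Q_{\kappa_j}$. For large $C_1$, (F1) and Markov's inequality make the attempt good with $\mathbb Q_{\kappa_j}$-probability at least $c$. At success, $W\le L+C$, so changing measure gives the claim.
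2. *Its expected length is at most $C$.* This follows from (F3).
3. *It succeeds or measures a retained channel with probability at most $C\epsilon$.* Either event requires the sum of $\log\Lambda$ over the attempt to reach $L-C$, so (F3) applies.

**One stage.** By items 2 and 3, the $k$th attempt fails to be started with probability at most $C(k-1)(\epsilon+1/\ell_j)$. Since $\ell_j\le1/\epsilon$, this is at most $1/2$ for $k\le\lceil c\ell_j\rceil$. At most one attempt in a stage is good. The stage therefore ends with a good attempt with probability at least $c\ell_j\epsilon^{\kappa_j}$.

**The block.** All stages end in this way with probability at least

$$c\prod_{j=1}^T\ell_j\epsilon^{\kappa_j}=c\,\epsilon^{\bar\kappa-1}(q+\epsilon)^{-(T-1)}.$$

On this event, the retained channels were measured only during good attempts. The sums in Lemma 2 are thus at most $TC_1e^b$, the final scores are at least $-Tb$, and $\pi_i=\epsilon$ at adoption. Hence all $T$ posteriors are at least $c$. The event in Lemma 3 has constant $\mathbb Q$-probability, which completes the proof. ∎

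## Appendix C: Proof of Lemma 4

For $T=1$, run the attempts of Table 1 on the single scheduled channel, resetting its score after each failure. Their law under $\mathbb Q$ is unchanged, and Lemma 2 applies with $\epsilon/\pi_i(s)\le1/q$. Appendix B gives the claim. Now let $T\ge2$.

**A bridge estimate.** Let $\Delta_k$ be the centered sum of $k$ values of $\log\Lambda$ under $\mathbb Q_{\kappa_j}$. For fixed $\alpha>0$, there is a constant $M$ such that, for large $n$ and $|x|\le C\sqrt n$,

$$\mathbb Q_{\kappa_j}\Big(|\Delta_n-x|\le1,\ \ \Delta_k\le\frac{kx}n+M+\alpha\min\{k,n-k\}\ \text{ for all }k\le n\Big)\ge\frac c{\sqrt n}. \tag{6}$$

To prove this, note that Stirling's formula for the Gamma density gives probability at least $c/\sqrt n$ to the endpoint condition. It also bounds the density of $\Delta_k$ by $C/\sqrt k$.

A violation at $k\le n/2$ requires $\Delta_k>M+\alpha k/2$. A Chernoff bound for these $k$ terms, and the density bound for the others, show that it occurs together with the endpoint condition with probability at most $Ce^{-c(M+k)}/\sqrt n$. For $k>n/2$, a violation and the endpoint condition require $\Delta_n-\Delta_k<1-M-\alpha(n-k)/2$, so the same bound holds with $n-k$ in place of $k$. Summing over $k$ and taking $M$ large proves (6).

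**Stage 1.** Form the walk $W$, with $j=1$, by reading the measurements backwards from the end of the stage. By (F1) and a change of measure, with $\mathbb Q$-probability at least $c\epsilon^{\kappa_1}$ it satisfies $W_k\ge\nu k$ until it first reaches $L$. This happens at some $k^*\le\lceil L/\nu\rceil$.

Adopt channel 1 exactly $k^*$ slots before the end. This is permitted because Lemma 2 holds for every history. The final score lies in $[0,b]$, and the score $k$ slots earlier is at most $b-\nu k$. Hence $\sum_ve^{G_1(v)}\le C$.

**Stage $j\ge2$.** Suppose the old scores are $O(1)$ when the stage starts. Fix an integer $r\in[r_j,r_j+\sqrt L]$ and put $u=a_j+jr$. Under $\mathbb Q_{\kappa_j}$ the $j$ scores are independent. After $v$ slots of the stage, each has a mean $\bar G(v)$ satisfying

$$\bar G(v)\le C-\beta v\quad(v\le a_j),\qquad \bar G(v)=-\beta a_j+\frac{\mu_j-j\beta}{j}(v-a_j)+O(1)\quad(v\ge a_j).$$

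In particular, $-C\le\bar G(u)\le C\sqrt L$.

Each channel is measured $n\asymp L$ times by time $u$. Apply (6) to it with $x=-\bar G(u)$. If it has been measured $k$ times by time $v$, then $k\le v$ and $n-k\le u-v$. For small $\alpha$, the event in (6) therefore implies

$$|G_i(u)|\le1,\qquad G_i(v)\le C-c\min\{v,u-v\}\quad(0\le v\le u).$$

Let $E_j(r)$ be the event that these bounds hold for all $j$ channels. Then $\mathbb Q_{\kappa_j}(E_j(r))\ge cL^{-j/2}$. On this event $W_u=L+O(1)$, so

$$\mathbb Q(E_j(r_j))\ge c\epsilon^{\kappa_j}L^{-j/2}.$$

**The last stage.** Here any $r$ in the stated range will do. Under $\mathbb Q_{\kappa_T}$, the expected number of events $E_T(r)$ that occur is at least $cL^{-(T-1)/2}$. Each requires $W$ to lie in one fixed interval of length $2T$. By (F2) and the strong Markov property at the first occurrence, their expected number is at most $C$ given that one occurs. Their union thus has $\mathbb Q_{\kappa_T}$-probability at least $cL^{-(T-1)/2}$. Changing measure at the first occurrence gives $\mathbb Q$-probability at least $c\epsilon^{\kappa_T}L^{-(T-1)/2}$.

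When all stages succeed, Lemma 2 bounds the posteriors below by a constant, and at least $r_0$ rounds remain for Lemma 3. The lemma follows on multiplying the probabilities, since

$$\sum_{j=2}^{T-1}\frac j2+\frac{T-1}2=\frac{T(T+1)}4-1 .$$

∎

## Appendix D: Proof of Lemma 7

We may assume that measurements continue until time $B$.

By (2), $\pi_i(t)-\epsilon=\lambda(\pi_i(t-1)w_i(t)-\epsilon)$, and $w_i(t)$ has conditional mean 1. Hence $\sum_i(\pi_i(t)-\epsilon)_+-\epsilon t$ is a supermartingale. Optional stopping gives the bound $(B+1)\epsilon$.

Now let $q>0$. The derivative $g'$ is bounded above and below on the relevant compact range. We can therefore choose $\eta=c_0q\le1/2$ such that $\kappa_j-\kappa_{j-1}\ge2\eta$ for $1\le j\le T$.

**Runs.** Let $R\ge2$ be a large constant. Call channel $i$ *active* at time $t$ if $\pi_i(t)>R\epsilon$. A *run* of a nonempty set $A$ is a maximal interval $[s,\sigma)$ during which all its channels are active.

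An inactive channel cannot become active without being measured. At the start of a run we thus have $I_s\in A$ and

$$x_s:=P_A(s)/\epsilon\le(1+\gamma)R\,P_{A\setminus\{I_s\}}(s)\le(1+\gamma)R .$$

Define $X_0=B$ and

$$X_j=\mathbb E\sum_{t=1}^B\ \sum_{\substack{|A|=j,\ I_t\notin A\\ A\text{ active at }t}}P_A(t)^{\kappa_j+\eta}.$$

A run is determined by $s$ and $A\setminus\{I_s\}$, and $\kappa_j-\eta\ge\kappa_{j-1}+\eta$. Therefore

$$\mathbb E\sum_{\text{runs of sets of size }j}x_s^{\kappa_j-\eta}\le CX_{j-1}. \tag{7}$$

**One step in a run.** Fix an active set $A$ of size $j$, and write $\kappa=\kappa_j$. Let $P$ and $P'$ be the current and next values of $P_A$. Let $w$ be the factor in (2) for the next measured channel if that channel is in $A$, and let $w=1$ otherwise. Put $P^\circ=\lambda^jwP$. Expectations in this step and the next are conditional on the current history.

Telescoping the product of the updates (2) gives

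$$P'\le(1+\gamma)P,\qquad 0\le P'-P^\circ\le Cq\min\{\epsilon,P/R\}.$$

Consequently, for $1\le\theta\le\kappa$,

$$(P')^\theta-(P^\circ)^\theta\le CqP^{\theta-1}\min\{\epsilon,P/R\}, \tag{8}$$

with $C$ independent of $R$. If the measured channel is in $A$ and has posterior $\pi$, convexity gives

$$\mathbb Ew^\theta=\int f_0^\theta\big((1-\pi)f_1+\pi f_0\big)^{1-\theta}\le(1-\pi)m(\theta)+\pi. \tag{9}$$

In all cases $\mathbb Ew^\theta\le m(\theta)$. For $\theta=\kappa-\eta$, we have $\lambda^{j\theta}m(\theta)=e^{\theta(g(\theta)-g(\kappa))}\le1-cq$. For large $R$, (8) then yields

$$\mathbb E(P')^{\kappa-\eta}\le(1-cq)P^{\kappa-\eta}. \tag{10}$$

**A supermartingale.** Put $\alpha=\eta/\kappa$ and $\varphi(z)=2z-z^{1+\alpha}$, so that $1/2\le\varphi'\le2$ on $[0,1]$. Let $\xi=(\lambda^jw)^\kappa$. This variable is bounded, and $\mathbb E\xi\le1$ by (1) and (9). Taylor's theorem gives

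$$\mathbb E\varphi(P^\kappa\xi)-\varphi(P^\kappa)\le-\tfrac12P^\kappa(1-\mathbb E\xi)-c\alpha P^{\kappa+\eta}\,\mathbb E(\xi-1)^2 .$$

If the measured channel is outside $A$, or has $\pi\ge1/2$, then $1-\mathbb E\xi\ge q/2$. Otherwise $w\le2\Lambda$, so $\xi\le1/2$ with probability at least $\frac12\mathbb Q(\Lambda\le1/4)>0$. In both cases the right side is at most $-cqP^{\kappa+\eta}$.

By (8), replacing $P^\circ$ with $P'$ increases $\varphi$ by at most $Cq\epsilon^\eta P^{\kappa-\eta}$. Set

$$V(P)=\varphi(P^\kappa)+M\epsilon^\eta P^{\kappa-\eta}.$$

For a large constant $M$, (10) absorbs this increase, and we obtain

$$\mathbb EV(P')\le V(P)-cqP^{\kappa+\eta}.$$

Also $V(P)\ge P^\kappa$, and $V(P_A(s))\le C\epsilon^\kappa x_s^{\kappa-\eta}$ because $x_s$ is bounded. Stopping at $\sigma$, we get

$$\mathbb E\Big[\sum_{s\le t<\sigma}P_A(t)^{\kappa+\eta}\Bigm|\mathcal F_s\Big]\le\frac Cq\,\epsilon^\kappa x_s^{\kappa-\eta}, \tag{11}$$

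and the maximal inequality gives

$$\mathbb P\Big(\max_{s\le t<\sigma}P_A(t)\ge p/2\Bigm|\mathcal F_s\Big)\le C\epsilon^\kappa x_s^{\kappa-\eta}. \tag{12}$$

**Conclusion.** Let $\mathcal E$ be the event that $P_A(t)\ge p/2$ for some $t\le B$ and some $A$ of size $T$. The reliability is at most $p/2+\mathbb P(\mathcal E)$. For small $\epsilon$, such a set $A$ is active at time $t$.

Combining (7) with (11) and (12) gives

$$X_j\le Cq^{-1}\epsilon^{\kappa_j}X_{j-1},\qquad \mathbb P(\mathcal E)\le C\epsilon^{\kappa_T}X_{T-1}.$$

Thus $\mathbb P(\mathcal E)\le CB\epsilon^{\bar\kappa}q^{-(T-1)}$. ∎

## Appendix E: Proof of Lemma 5

Fix $\lambda<1$ and a schedule. We keep the notation of Appendix D, and may enlarge $R$. Condition on $\mathcal F_s$, where $s$ starts a run of a set $A$ of size $j$. For $t=s+u\le B$, put

$$F(t)=\mathbb E\big[P_A(t)^{\kappa+\eta};\ t<\sigma\bigm|\mathcal F_s\big].$$

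By (10), the times with $u>1/\epsilon$ contribute at most $Cx_s^{\kappa-\eta}e^{-c/\epsilon}$ to $\sum_tF(t)$. This is negligible in every bound below, so assume $u\le1/\epsilon$.

Let $n_i$ be the number of measurements of channel $i$ in $(s,t]$. Put $n=\sum_{i\in A}n_i$ and $N=u-n$. Form the walk $W$ of Appendix B from the measurements on $A$. Define $G_i$ by (3), now starting from $G_i(s)=\log\pi_i(s)$.

**Step 1: Change of measure.** Put $d_i=\log D_i(s,t)$, $d=\sum_{i\in A}d_i$ and $\|d\|=\sum_{i\in A}|d_i|$. Lemma 1, applied to subintervals of $(s,t]$, gives

$$\|d\|\le d+C,\qquad \sum_{i\in A}\log D_i(s,v)\le d+C\quad(s\le v\le t).$$

On $\{t<\sigma\}$, recursion (2) gives

$$\log\pi_i(t)=G_i(t)-d_i+\Phi_i,\qquad 0\le\Phi_i:=-\sum_{s<v\le t}\log\Big(1-\frac{q\epsilon}{\pi_i(v)}\Big)\le2\sum_{s<v\le t}\frac{\epsilon}{\pi_i(v)}. \tag{13}$$

With $\Phi=\sum_{i\in A}\Phi_i$, this implies

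$$\log P_A(t)=\log P_A(s)+W_n-j\beta N-d+\Phi. \tag{14}$$

The schedule is fixed, so $F(t)$ involves only the measurements on $A$. Their density with respect to $\mathbb Q_\kappa$ is $e^{d-\kappa W_n}$. Hence

$$F(t)=P_A(s)^\kappa\,\mathbb E_{\mathbb Q_\kappa}\big[e^{-\kappa j\beta N-(\kappa-1)d+\kappa\Phi}P_A(t)^\eta;\ t<\sigma\big]. \tag{15}$$

**Step 2: Reduction to independent scores.** Choose $0<\delta\le\min\{\eta,(\kappa-1)/2,\beta/2\}$ so small that two further conditions hold. First, $\rho:=\mathbb E_{\mathbb Q_\kappa}e^{\delta(\nu-W_1)}<1$. Second, $W_1$ has mean at least $\nu$ under $\mathbb Q_{\kappa-\delta}$. Put

$$H=\max_{0\le k\le n}(\nu k-W_k),\qquad J=H+N+\|d\|+|\log x_s|.$$

Applying (14) at time $v$ gives

$$\pi_i(v)/\epsilon\ge P_A(v)/\epsilon\ge e^{\nu(v-s)-C(J+1)}.$$

Also $\pi_i(v)/\epsilon>R$ during the run. By (13),

$$\Phi\le2j\sum_{l\ge1}\min\{R^{-1},e^{C(J+1)-\nu l}\}\le C+CJ/R,$$

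where $C$ does not depend on $R$. Take $R$ large enough that $(\kappa+\delta)\Phi\le C+\delta J$.

Equation (13) also gives $\sum_i|G_i(t)|\le-\log P_A(t)+\|d\|+\Phi$. The integrand in (15) is therefore at most

$$C\exp\Big(-\delta N-\delta\sum_{i\in A}|G_i(t)|+\delta H+\delta|\log x_s|\Big).$$

Now use $x_s^\kappa e^{\delta|\log x_s|}\le Cx_s^{\kappa-\eta}$ and $e^{\delta H}\le\sum_{k\le n}e^{\delta(\nu k-W_k)}$. We obtain

$$F(t)\le C\epsilon^\kappa x_s^{\kappa-\eta}\,e^{-\delta N}\sum_{k\ge0}\rho^k\prod_{i\in A}\mathbb E^{(k)}e^{-\delta|G_i(t)|}. \tag{16}$$

Under $\mathbb E^{(k)}$ the measurements on $A$ are independent. The first $k$ follow $\mathbb Q_{\kappa-\delta}$ and the rest follow $\mathbb Q_\kappa$.

**Step 3: Anti-concentration.** Let $G$ be a constant plus $l\ge8$ independent values of $\log\Lambda$, each following one of these two laws. Then

$$\mathbb Ee^{-\delta|G|}\le\frac{C}{\sqrt l}\Big(1+\frac{(\mathbb EG)^2}{l}\Big)^{-1}. \tag{17}$$

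To see this, split the sum into two halves. Each half contains a scaled Gamma variable of shape at least $l/8$, so its density is at most $C/\sqrt l$. If $G=y$, one half deviates from its mean by at least $|y-\mathbb EG|/2$. Chebyshev's inequality therefore bounds the density of $G$ at $y$ by $Cl^{-1/2}(1+(y-\mathbb EG)^2/l)^{-1}$. Integrating against $e^{-\delta|y|}$ proves (17). The same proof allows any fixed positive coefficient of $|G|$.

We also use

$$\sup_{u_0\in\mathbb R}\ \sum_{u\ge1}\frac1{\sqrt u}\Big(1+\frac{(u-u_0)^2}{u}\Big)^{-1}<\infty, \tag{18}$$

which follows by splitting the sum at $u_0/2$ and $2u_0$.

**Step 4: Sets of size $j\ge2$.** If $u\le L/(2b)$, then $G_{I_s}(t)\le-L/2+C$. If $u>L/(2b)$ and some $n_i\le\beta u/(2b)$, then $G_i(t)\le-\beta u/2$. By (16), all such times together contribute at most $C\epsilon^{\kappa+c}x_s^{\kappa-\eta}$.

At the remaining times, $u>L/(2b)$ and every $n_i\asymp u$. By (17), the product in (16) is at most

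$$Cu^{-j/2}\big(1+\bar S^2/u\big)^{-1},\qquad \bar S=\sum_{i\in A}\mathbb E^{(k)}G_i(t).$$

Among the times with $I_t\notin A$, each value of $N$ occurs at most once. Hence

$$\sum_{t:\,I_t\notin A}F(t)\le C\epsilon^\kappa x_s^{\kappa-\eta}L^{-j/2}. \tag{19}$$

For the sum over all times, fix $k$ and $N$. The corresponding times form an interval on which $\bar S$ increases by at least $\nu$ per slot. Thus $|\bar S|\ge\nu|u-u_0|$ there, for some real $u_0$. By (18),

$$\sum_tF(t)\le C\epsilon^\kappa x_s^{\kappa-\eta}L^{-(j-1)/2}. \tag{20}$$

**Step 5: Single channels.** Here $A=\{I_s\}$ and $G_{I_s}(t)=W_n-L-\beta N+O(1)$. With $\delta'=\delta/(2+2\beta)$, (16) gives

$$F(t)\le C\epsilon^{\kappa_1}e^{-\delta N/2}h(n),\qquad h(n)=\sum_{k\ge0}\rho^k\,\mathbb E^{(k)}e^{-\delta'|W_n-L|}.$$

For $n\le L/(2b)$ we have $h(n)\le C\epsilon^{\delta'/2}$. By (17) and (18), $\sum_nh(n)\le C$. It follows that $\sum_nh(n)/(n+1)\le C/L$.

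We claim that at most $2BN^2/(n+1)$ pairs $s<t$ with $I_t\ne I_s$ have given values $n\ge0$ and $N\ge1$. This is clear for $n=0$.

For $n\ge1$, divide the schedule into maximal stretches spent on one channel. The $n$ measurements of $I_s$ in $(s,t]$ meet at most $N$ stretches. One of these has length at least $n/N$ and ends inside $(s,t)$. The whole schedule has at most $BN/n$ stretches of that length. Given the stretch, $t$ is one of the next $N$ slots spent on other channels, and $s=t-n-N$. This proves the claim.

Summing over $n$ and $N$ gives $X_1\le CB\epsilon^{\kappa_1}/L$.

**Step 6: Conclusion.** By (7) and (19), $X_j\le C\epsilon^{\kappa_j}L^{-j/2}X_{j-1}$ for $2\le j<T$. By (7), (20) and Markov's inequality,

$$\mathbb P(\mathcal E)\le C\epsilon^{\kappa_T}L^{-(T-1)/2}X_{T-1}.$$

The total power of $1/L$ is

$$1+\sum_{j=2}^{T-1}\frac j2+\frac{T-1}2=\frac{T(T+1)}4 .$$

Since the reliability is at most $p/2+\mathbb P(\mathcal E)$, the lemma follows. ∎

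## References

[1] A. Tajer, R. M. Castro, and X. Wang, "Adaptive sensing of congested spectrum bands," *IEEE Trans. Inf. Theory*, vol. 58, 2012. arXiv:1206.1438.

[2] L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, "Quickest search over multiple sequences," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] M. L. Malloy, G. Tang, and R. D. Nowak, "The sample complexity of search over multiple populations," *IEEE Trans. Inf. Theory*, vol. 59, 2013. arXiv:1209.1380.

[4] A. Tajer and H. V. Poor, "Quick search for rare events," *IEEE Trans. Inf. Theory*, vol. 59, 2013. arXiv:1210.2406.

[5] Q. Zhao and J. Ye, "Quickest detection in multiple on-off processes," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[6] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, 2009. arXiv:0811.0637.

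[7] R. M. Castro and E. Tánczos, "Are there needles in a moving haystack? Adaptive sensing for detection of dynamically evolving signals," *Bernoulli*, vol. 25, 2019. arXiv:1702.07899.

[8] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, 1963.

[9] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[10] C. M. Goldie, "Implicit renewal theory and tails of solutions of random equations," *Ann. Appl. Probab.*, vol. 1, 1991.

[11] D. Siegmund, *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.
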